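# Accelerating Hamiltonian Monte Carlo beyond Gaussians via Nested Integration Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo (HMC) samples from $\pi\propto e^{-f}$ by alternating a Hamiltonian flow with velocity refreshments. For Gaussian targets with condition number $\kappa=L/m$, Wang and Wibisono showed that integration times built from Chebyshev roots reduce the number of iterations of ideal HMC from $O(\kappa\log\frac1\epsilon)$ to $O(\sqrt\kappa\log\frac1\epsilon)$. They conjectured that the acceleration persists for $L$-smooth, $m$-strongly convex potentials. Acceleration has since been proved for such potentials, but with random integration times drawn from a density.

We prove the conjecture in every dimension, in KL divergence and Wasserstein-2 distance, for an explicit ordering of the Chebyshev times. The KL bound also holds in expectation for a uniformly random ordering. Some condition on the ordering is necessary: we construct one that gives no acceleration. We also give a deterministic schedule with the optimal total integration time $O(m^{-1/2}\log\frac1\epsilon)$ and only $O(\kappa^{\delta}\log\frac1\epsilon)$ iterations, for any fixed $\delta>0$. The analysis tracks the Moreau envelope of the KL divergence across time scales.

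## 1 Introduction

Markov chain Monte Carlo is the standard approach to sampling in high dimension, and HMC (Duane et al., 1987) is among its most widely used instances. Its speed depends on how long the Hamiltonian flow runs between refreshments. For an $L$-smooth, $m$-strongly convex potential, Chen & Vempala (2019) show that ideal HMC with a constant integration time converges in $O(\kappa\log\frac1\epsilon)$ iterations, and that a constant time cannot improve the factor $\kappa$. In optimization, varying the step size overcomes the analogous barrier, both for quadratics (Agarwal et al., 2021) and, partially, for general convex functions (Altschuler & Parrilo, 2025). Wang & Wibisono (2023) brought this idea to HMC. Their Chebyshev schedule takes $O(\sqrt\kappa\log\frac1\epsilon)$ iterations on Gaussian targets, in any order, and they conjectured that it accelerates general strongly log-concave sampling too.

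Later work obtained acceleration by randomizing the integration time. This was done for Gaussians by Jiang (2022) and Apers et al. (2022). For log-concave targets it is known in $\chi^2$ divergence (Lu & Wang, 2022) and in KL divergence (Mitra et al., 2026; Monmarché & Wang, 2026), and Bou-Rabee (2026) treats the Metropolized algorithm. The closest result to ours is that of Mitra et al. (2026), who achieve total integration time $O(m^{-1/2}\log\frac1\epsilon)$.

These guarantees concern the output law averaged over continuously distributed times. The averaging is what removes *resonance*, in which a trajectory of a particular length makes no progress. They do not give a bound for a fixed sequence of times, and they do not cover the Chebyshev schedule. The deterministic Hamiltonian optimization method of Wang et al. (2026) also relies on averaging, since it outputs an average of the trajectory. To our knowledge, the unaccelerated bound of Chen and Vempala has remained the best for ideal HMC with deterministic times and a general target. Can a fixed schedule defeat every resonance of every convex potential?

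We show that it can. A long step may be resonant, but only if the current law could be improved by a comparable amount on a shorter time scale, and shorter steps can make that improvement first. This leads to a recursive arrangement of short and long steps, which we call a *nested* schedule. The Chebyshev times contain enough steps of every length to be arranged in this way. The table omits the common factor $\log\frac1\epsilon$.

| | Integration time | Targets | Iterations | Total time |
|---|---|---|---|---|
| Chen & Vempala | constant | general | $\kappa$ | $\sqrt{\kappa/m}$ |
| Wang & Wibisono | Chebyshev | Gaussian | $\sqrt\kappa$ | $\log\kappa/\sqrt m$ |
| Mitra et al. | random, with a density | general | $1$ | $1/\sqrt m$ |
| **Theorem 1** | Chebyshev | general | $\sqrt\kappa$ | $\log\kappa/\sqrt m$ |
| **Theorem 2** | deterministic | general | $\kappa^\delta$ | $1/\sqrt m$ |

The total time in Theorem 2 is optimal, and no deterministic schedule can have an iteration count independent of $\kappa$ (Appendix C). Theorem 3 shows that the freedom to order the Chebyshev times arbitrarily does not extend beyond Gaussians.

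## 2 Preliminaries

### 2.1 Hamiltonian Monte Carlo

Write $F(\rho):=\mathrm{KL}(\rho\,\|\,\pi)$, write $W_2$ for the Wasserstein-2 distance, and let $\gamma:=\mathcal N(0,I_d)$. Initial laws have finite second moments. In the theorems, $c$ and $C$ denote positive universal constants.

**Assumption.** The potential $f$ is $C^2$ with $0\preceq\nabla^2f\preceq LI_d$, and for some $0<m\le L$ the target satisfies Talagrand's inequality
$$W_2^2(\rho,\pi)\le\tfrac2mF(\rho)\quad\text{for all }\rho.\tag{1}$$

Inequality (1) holds whenever $f$ is $m$-strongly convex (Otto & Villani, 2000). We set $\kappa:=L/m$.

Let $X_t(x,v)$ be the solution of $\ddot X=-\nabla f(X)$ with $X_0=x$ and $\dot X_0=v$.

> **Algorithm 1 (Ideal HMC).** Given $x_0\sim\rho_0$ and times $\eta_1,\dots,\eta_K$, for $k=1,\dots,K$ draw an independent $\xi_k\sim\gamma$ and set $x_k=X_{\eta_k}(x_{k-1},\xi_k)$.

The law of $x_k$ is denoted $\rho_k$. One step has kernel $P_\eta g(x)=\mathbb E\,g(X_\eta(x,\xi))$, which is self-adjoint on $L^2(\pi)$. By data processing, its *dissipation*
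$$D_\rho(\eta):=F(\rho)-F(\rho P_\eta)$$
is nonnegative for every $\eta$.

### 2.2 Analysis of a single step

Call $\rho$ *regular* if $d\rho/d\pi$ is $C^1$, is bounded above and away from zero, and has bounded gradient.

**Lemma 1.** *Let $\rho$ be regular and $\mu_t:=\rho P_t$. Then $\mu_t$ is regular, $D_\rho$ is continuous, and the following hold.*

*(a) $W_2(\mu_s,\mu_t)\le\int_s^t\sqrt{2D_\rho(r)}\,dr$ for $0\le s\le t$.*

*(b) If $F(\nu)<\infty$, then $w(t):=\frac12W_2^2(\mu_t,\nu)$ satisfies, for $t>0$,*
$$\limsup_{h\to0}\frac{w(t+h)+w(t-h)-2w(t)}{h^2}\le3D_\rho(t)+F(\nu)-F(\rho).$$

Part (b) is the Wasserstein form of Lemma 2 of Wang et al. (2026), and Mitra et al. (2026) base their analysis on a time-averaged bound of this kind. We do not claim the idea as new. We include a proof because we need an arbitrary reference law $\nu$.

**Lemma 2.** *Let $0<\eta\le s_0:=\frac{8}{5\sqrt L}$, $J_x:=\partial_xX_\eta$ and $J_v:=\partial_vX_\eta$. Then*
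$$\|J_x\|\le1,\qquad\|J_x-\tfrac1{2\eta}J_v\|\le\tfrac12.$$
*Moreover, for every $\rho$,*
$$W_2(\rho P_\eta,\pi)\le W_2(\rho,\pi),\qquad F(\rho P_\eta)\le2d+\tfrac4{\eta^2}W_2^2(\rho,\pi).$$

Both lemmas are proved in Appendix A.

**Reduction to regular laws.** Every $\rho$ with $F(\rho)<\infty$ is a limit, in total variation and in $W_2$, of regular laws along which $F$ converges. To see this, clip $d\rho/d\pi$ to $[1/i,i]$, mollify, normalize, and use dominated convergence. Markov kernels contract total variation, and $F$ is lower semicontinuous. So when we bound the output value of $F$ by the input values of $F$ and $W_2(\cdot,\pi)$, we may assume that an input with finite $F$ is regular.

### 2.3 Chebyshev integration time

Fix $\beta\in[1,\pi/2]$. For a permutation $\sigma$ of $\{1,\dots,K\}$, the Chebyshev schedule is
$$\eta_k=\frac{\beta}{\sqrt{r_{\sigma(k)}}},\qquad r_k=\frac{L+m}2-\frac{L-m}2\cos\frac{(k-\frac12)\pi}{K}.\tag{2}$$
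Algorithm 2 of Wang & Wibisono (2023) uses $\beta=\pi/(2\sqrt2)$. Their Theorem 1 is normalized so that the Hessian has spectrum in $[2m,2L]$, and corresponds to $\beta=\pi/2$. We cover both.

## 3 Nested integration time

Fix an integer $M\ge12$, and set
$$s_j:=M^js_0,\qquad A:=65M^2,\qquad N:=8AM^2.$$
Let $n$ be the least integer $n\ge0$ with $M^{n+1}>\sqrt\kappa/4$. Then
$$M^n\le\sqrt\kappa,\qquad\tfrac2m\le\tfrac{25}2s_{n+1}^2.\tag{3}$$
We say that a time has *level $j$* if it lies in $[s_j/2,s_j]$.

> **(Nested integration time)**
>
> - A *$0$-block* is one time of level $0$.
> - For $j\ge1$, a *$j$-block* consists of six $(j-1)$-blocks followed by one time of level $j$.
> - A *$j$-round* consists of $N$ consecutive $j$-blocks.
> - For $R\ge1$, an *$(M,R)$-nested schedule* consists of one time of level $0$, then one $j$-round for each $j=0,\dots,n-1$, and then $R$ consecutive $n$-rounds.

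The times may be chosen arbitrarily within their levels. We measure the initial error by
$$\mathcal E(\rho_0)^2:=W_2^2(\rho_0,\pi)+\frac{\min\{d,F(\rho_0)\}}{L}.$$
For a start at any point $x$, we have $\mathcal E(\delta_x)\le\sqrt2\,W_2(\delta_x,\pi)$. Indeed, integration by parts gives $\mathbb E_\pi|\nabla f|^2\le Ld$ and $d=\mathbb E_{y\sim\pi}\langle\nabla f(y),y-x\rangle\le\sqrt{Ld}\,W_2(\delta_x,\pi)$.

Our first result establishes the conjectured rate.

**Theorem 1.** *Let $K\ge C\sqrt\kappa$, and run Algorithm 1 with the Chebyshev schedule (2).*

*(a) There is an explicit permutation $\sigma$, depending only on $K,\kappa,\beta$, such that for every $f$ satisfying the Assumption and every $\rho_0$,*
$$F(\rho_K)\le e^{-cK/\sqrt\kappa}F(\rho_0),\qquad W_2(\rho_K,\pi)\le e^{-cK/\sqrt\kappa}\,\mathcal E(\rho_0).$$

*(b) If $\sigma$ is uniformly random and $\rho_K^\sigma$ is the output law given $\sigma$, then*
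$$\tfrac m2\,\mathbb E_\sigma W_2^2(\rho_K^\sigma,\pi)\le\mathbb E_\sigma F(\rho_K^\sigma)\le e^{-cK/\sqrt\kappa}F(\rho_0).$$

Most of the Chebyshev times are not needed in part (a). Dropping them improves both measures of cost.

**Theorem 2.** *Let $0<\epsilon\le\frac12$.*

*(a) For $R=6+\lceil\log\frac1\epsilon\rceil$, every $(M,R)$-nested schedule gives $F(\rho_K)\le\epsilon^2F(\rho_0)$ and $W_2(\rho_K,\pi)\le\epsilon\,\mathcal E(\rho_0)$, with*
$$K\le CM^4\kappa^{1/\log M}\log\tfrac1\epsilon,\qquad\sum_k\eta_k\le\frac{CM^4}{\sqrt m}\log\tfrac1\epsilon.$$

*(b) There is a deterministic schedule, depending only on $m,L,\epsilon$, with $K\le C\sqrt\kappa\log\frac1\epsilon$ and $\sum_k\eta_k\le Cm^{-1/2}\log\frac1\epsilon$, such that $W_2(\rho_K,\pi)\le\epsilon\,W_2(\rho_0,\pi)$ for every $\rho_0$.*

A fixed $M\ge e^{1/\delta}$ gives the last row of the table. The choice $M=\max\{12,\lceil e^{\sqrt{\log\kappa}/2}\rceil\}$ gives
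$$K\le Ce^{4\sqrt{\log\kappa}}\log\tfrac1\epsilon=\kappa^{o(1)}\log\tfrac1\epsilon.$$

The proofs use the *proximal gap at scale $s$*,
$$G_\rho(s):=\sup_\nu\Big\{F(\rho)-F(\nu)-\frac{W_2^2(\rho,\nu)}{2s^2}\Big\}.$$
This is the difference between $F$ and its Moreau envelope. It is nondecreasing in $s$ and lies in $[0,F(\rho)]$. Taking $\nu=\pi$ and using (1) and (3) gives
$$G_\rho(4s_{n+1})\ge\tfrac12F(\rho).\tag{4}$$

The next three lemmas hold for regular $\rho$ and are proved in Appendix B. The first controls the gap at scale $s$ over a time span $s$.

**Lemma 3.** *If $\rho'$ is obtained from $\rho$ by HMC steps of total integration time at most $s$, then*
$$F(\rho)-F(\rho')\le\tfrac43G_\rho(2s),\qquad G_{\rho'}(s)\le\tfrac32G_\rho(2s).$$

The second is the key estimate. It holds for every integration time, resonant or not.

**Lemma 4.** *For all $\eta,S>0$, with $\rho':=\rho P_\eta$,*
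$$\max\{G_\rho(S),G_{\rho'}(S)\}\le4G_\rho(2\eta)+\frac{S^2}{\eta^2}D_\rho(\eta),\tag{5}$$
$$W_2^2(\rho',\pi)\le W_2^2(\rho,\pi)+\eta^2\big(4G_\rho(2\eta)-F(\rho)\big).\tag{6}$$

So if a step dissipates little, the gap at a much larger scale is at most about four times the gap at the scale of the step. The third lemma starts the recursion.

**Lemma 5.** *If $0<\eta\le s_0$, then $G_\rho(2\eta)\le30D_\rho(\eta)$.*

Passing from one level to the next loses a factor $4\cdot\frac32=6$, and the six sub-blocks of a block recover it.

**Lemma 6.** *Suppose a $j$-block takes a regular $\rho$ to $\rho'$, and let $D:=F(\rho)-F(\rho')$. Then*
$$G_{\rho'}(4s_{j+1})\le AD,\tag{7}$$
$$W_2^2(\rho',\pi)\le W_2^2(\rho,\pi)+2As_j^2D-\tfrac14s_j^2F(\rho').\tag{8}$$

*Proof.* Since $M\ge12$, induction shows that a $j$-block has total time at most $2s_j$. Its last time $\eta$ satisfies $(4s_{j+1}/\eta)^2\le64M^2$.

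For $j=0$, Lemma 5 gives $4G_\rho(2\eta)\le120D$. Since $120+64M^2\le A$, both claims follow from Lemma 4.

Let $j\ge1$, and let $\mu$ be the law before the last step. Put $D_1:=F(\rho)-F(\mu)$ and $D_2:=D-D_1$. One of the six sub-blocks dissipates at most $D_1/6$. By induction, its output $\mu'$ satisfies $G_{\mu'}(4s_j)\le AD_1/6$. The steps from $\mu'$ to $\mu$ take time at most $12s_{j-1}\le s_j$. Lemma 3 with $s=2s_j$ therefore gives
$$4G_\mu(2\eta)\le4G_\mu(2s_j)\le6G_{\mu'}(4s_j)\le AD_1.$$
Now (5) yields $G_{\rho'}(4s_{j+1})\le AD_1+64M^2D_2\le AD$.

By induction, the sub-blocks increase $W_2^2(\cdot,\pi)$ by at most $2As_{j-1}^2D_1\le As_j^2D$. By (6), the last step increases it by at most $As_j^2D-\frac14s_j^2F(\rho')$. Adding these bounds proves (8). ∎

**Lemma 7.** *An $(M,R)$-nested schedule uses at most $2NR\,6^{n-j}$ times of level $j$. For every $\rho_0$, its output $\rho_{\rm out}$ satisfies*
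$$F(\rho_{\rm out})\le M^{-R}F(\rho_0),\qquad\tfrac2mF(\rho_{\rm out})\le M^{6-R}\mathcal E(\rho_0)^2.$$

*Proof.* The number of level-$j$ times is at most $1+N\sum_{i=j}^{n-1}6^{i-j}+NR\,6^{n-j}\le2NR\,6^{n-j}$.

The first step has level $0$, so $F(\rho_1)<\infty$ by Lemma 2. By the reduction in Section 2.2, we may analyze the remaining steps as if $\rho_1$ were regular.

By (4) and (7), an $n$-block dissipates at least $1/(2A)$ times the value of $F$ at its output. If an $n$-round takes $\rho$ to $\rho'$, then $F(\rho)-F(\rho')\ge\frac N{2A}F(\rho')=4M^2F(\rho')$. This proves the first bound.

For the second, we use a Lyapunov function with geometrically growing scale, as Mitra et al. (2026) do for weakly log-concave targets. Let
$$\Psi_j:=W_2^2(\cdot,\pi)+2As_j^2F.$$
Summing (8) over a $j$-round from $\rho$ to $\rho'$ gives
$$\Psi_j(\rho')+2As_{j+1}^2F(\rho')\le\Psi_j(\rho).\tag{9}$$
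In particular, $\Psi_{j+1}(\rho')\le\Psi_j(\rho)$.

Since $2As_n^2=130s_{n+1}^2$, (1) and (3) give $\frac2mF\le\Psi_n\le143s_{n+1}^2F$. By (9), each $n$-round therefore divides $\Psi_n$ by at least $1+130M^2/143\ge M$. Hence
$$\tfrac2mF(\rho_{\rm out})\le M^{-R}\Psi_0(\rho_1).$$
Finally, Lemma 2 and $F(\rho_1)\le F(\rho_0)$ give
$$s_0^2F(\rho_1)\le16W_2^2(\rho_0,\pi)+2s_0^2\min\{d,F(\rho_0)\}.$$
Together with $W_2(\rho_1,\pi)\le W_2(\rho_0,\pi)$, this shows $\Psi_0(\rho_1)\le33A\,\mathcal E(\rho_0)^2\le M^6\mathcal E(\rho_0)^2$. ∎

We can now prove the two theorems.

*Proof (of Theorem 1).* Take $M=12$ and $p:=\lfloor K/(10\sqrt\kappa)\rfloor$. Let $K_j$ be the number of Chebyshev times of level $j$. We first show that
$$K_j\ge\lfloor KM^{-j}/10\rfloor\ge12^{n-j}p\qquad(0\le j\le n).\tag{10}$$
Write $r_k=L\sin^2\phi_k+m\cos^2\phi_k$ with $\phi_k=(k-\frac12)\frac\pi{2K}$. Then
$$\sin\phi_k\le\sqrt{r_k/L}\le\min\{1,\ \sin\phi_k+\kappa^{-1/2}\}.$$
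The time $\beta/\sqrt{r_k}$ has level $j$ exactly when $\sqrt{r_k/L}\in[z_j,2z_j]$, where $z_j:=\frac{5\beta}8M^{-j}$.

- For $j=0$, it suffices that $\phi_k\ge\frac\pi2-\frac\pi{20}$, because $\cos\frac\pi{20}>\frac{5\pi}{16}\ge z_0>\frac12$.
- For $1\le j\le n$, we have $\kappa^{-1/2}\le M^{-j}/4\le z_j/2$. So it suffices that $\sin\phi_k\in[z_j,\frac32z_j]$.

In both cases, the admissible angles contain an interval in $[0,\frac\pi2]$ of length $\frac\pi{20}M^{-j}$. The angles $\phi_k$ have spacing $\frac\pi{2K}$, and (10) follows using (3).

**(a)** Let $R:=\lfloor p/(2N)\rfloor$. By (10) and Lemma 7, there are enough times of each level to fill an $(M,R)$-nested schedule. Fill each slot with the unused time of the required level that has the smallest index. Then append the remaining times in index order. These last steps cannot increase $F$. For $C$ large we have $R-6\ge cK/\sqrt\kappa$, so Lemma 7 and (1) prove (a).

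**(b)** We may assume $\rho_0$ is regular. For a regular $\rho$, let $d_j(\rho)$ be the least value of $D_\rho(\eta)$ over Chebyshev times $\eta$ of level $j$. Inequality (5) and Lemma 5 give
$$G_\rho(4s_1)\le Ad_0(\rho),\qquad G_\rho(4s_{j+1})\le4G_\rho(4s_j)+Ad_j(\rho)\quad(1\le j\le n).$$
With (4), this yields
$$F(\rho)\le2A\sum_{j=0}^n4^{n-j}d_j(\rho).\tag{11}$$

Write $F_k:=F(\rho_k^\sigma)$. Let $\mathcal A_k$ be the event that, after $k$ steps, at least half the times of each level $0,\dots,n$ are unused. These events decrease with $k$. Given the past, the next time is uniform among the unused ones. So on $\mathcal A_k$, (10) and (11) give
$$\mathbb E[F_k-F_{k+1}\mid\sigma(1),\dots,\sigma(k)]\ge\sum_j\frac{K_j}{2K}d_j(\rho_k^\sigma)\ge\frac p{4AK}F_k.$$
Hence $\mathbb E[F_k\mathbf 1_{\mathcal A_k}]\le e^{-pk/(4AK)}F_0$.

Take $k=\lfloor K/16\rfloor\ge K/32$. Any given $\ell$ times all appear in the first $k$ steps with probability at most $16^{-\ell}$. A union bound over subsets of each level gives
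$$\mathbb P(\mathcal A_k^c)\le\sum_j2^{K_j}16^{-K_j/2}=\sum_j2^{-K_j}\le2^{1-p}.$$
Since $F$ never increases, $\mathbb EF_K\le(e^{-p/(128A)}+2^{1-p})F_0$. This proves (b) when $C$ is large. ∎

*Proof (of Theorem 2).* **(a)** The error bounds follow from Lemma 7 and (1), since $M^{6-R}\le\epsilon^2$. Summing over levels gives $K\le3NR\,6^n$ and $\sum_k\eta_k\le4NRs_n$. By (3), $6^n\le\kappa^{1/\log M}$ and $s_n\le2/\sqrt m$.

**(b)** Take a schedule from (a) with $M=12$, and let $T$ be its total time. Precede it by
$$q:=\lceil\log_2(e^{\sqrt LT}/\epsilon)\rceil=O(\sqrt\kappa\log\tfrac1\epsilon)$$
steps of time $s_0$. The stated cost bounds still hold.

We analyze these $q$ steps by a shifted-velocity coupling, as in Bou-Rabee et al. (2020). Put $W:=W_2(\rho_0,\pi)$, couple $y_0\sim\pi$ optimally with $x_0$, and set
$$y_k=X_{s_0}\Big(y_{k-1},\ \xi_k+\frac{x_{k-1}-y_{k-1}}{2s_0}\Big).$$
Lemma 2 gives $|x_k-y_k|\le2^{-k}|x_0-y_0|$. So the law $\nu$ of $y_q$ satisfies $W_2(\rho_q,\nu)\le2^{-q}W$ and $W_2(\nu,\pi)\le2W$.

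Without the shifts, $y_q$ would have law $\pi$. Conditionally on $(x_0,y_0)$, each shift is determined by the earlier shifted velocities. The chain rule for KL divergence and data processing therefore give
$$F(\nu)\le\sum_{k\ge0}\frac{4^{-k}W^2}{8s_0^2}\le LW^2.$$
Thus $\mathcal E(\nu)\le\sqrt5\,W$.

By Grönwall's inequality, $X_\eta(\cdot,v)$ is $e^{\sqrt L\eta}$-Lipschitz. Running the nested schedule from both $\rho_q$ and $\nu$, we obtain
$$W_2(\rho_K,\pi)\le e^{\sqrt LT}2^{-q}W+\epsilon\,\mathcal E(\nu)\le4\epsilon W.$$
Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎

## 4 A hard distribution for a bad ordering

For a Gaussian target, the output law does not depend on $\sigma$. For a general target, a bad ordering can remove the acceleration entirely.

**Theorem 3.** *Let $\kappa\ge C$, and let $K$ be sufficiently large in terms of $\kappa$. There exist $f\in C^2(\mathbb R)$ with $m\le f''\le L$, a point mass $\rho_0$, and a permutation $\sigma$ such that the schedule (2) gives*
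$$W_2(\rho_K,\pi)\ge e^{-CK/\kappa}\,W_2(\rho_0,\pi).$$

*Proof.* Rescale so that $L=1$ and $m=1/\kappa$. All Chebyshev times then lie in $[1,2\sqrt\kappa]$. Set $\delta:=\kappa^{-2}$ and $\lambda:=\delta/(4\kappa)$.

*The potential.* For each $\eta\ge8\pi$, some $\omega\in[\frac18,\frac14]$ satisfies $|\cos\omega\eta|=1$. By compactness, we can split the Chebyshev times that are at least $8\pi$ into $B=B(\kappa)$ classes, with frequencies $\omega_b\in[\frac18,\frac14]$, so that $|\cos\omega_b\eta|\ge1-\delta$ on class $b$. Let $n_b$ be the size of class $b$. Define
$$a_1=1,\qquad a_b'=\lambda(1-2\delta)^{n_b}a_b,\qquad a_{b+1}=\lambda a_b'.$$
Choose an even $f\in C^2$ with $m\le f''\le\frac14$ such that
$$f'(x)=\omega_b^2x\ \text{ on }[a_b',a_b],\qquad f'(x)=2mx\ \text{ on }[0,a_{B+1}].$$
This is possible because, across each gap, the chord slope and the two endpoint slopes of $f'$ lie strictly between $m$ and $\frac14$.

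*Steps with zero velocity.* Consider the map $x\mapsto X_\eta(x,0)$. Conservation of energy gives $|X_t|\le|x|$ along the trajectory. We need two facts.

(i) Suppose $\eta$ is in class $b$ and $a_b'/(2\lambda)\le|x|\le a_b$. Along the trajectory, $|f'(X_t)-\omega_b^2X_t|\le a_b'$. Duhamel's formula gives $|X_\eta-x\cos\omega_b\eta|\le\eta^2a_b'/2\le\delta|x|$. Hence $|X_\eta|\ge(1-2\delta)|x|$.

(ii) Suppose $\eta\in[1,\frac85]$. Since $|\ddot X_t|\le|x|/4$, we have $X_t/x\ge\frac12$ for $t\le\eta$. Then $\ddot X_t/x\le-m/2$, so $\frac12\le X_\eta/x\le1-m/4$.

*The ordering.* Start at $x=1$. For $b=1,\dots,B$, use all the times of class $b$, and then use level-$0$ times until $|x|\le a_{b+1}$. By (i), (ii) and induction, class $b$ starts with $|x|\in[a_b/2,a_b]$, and the hypothesis of (i) holds throughout that class.

We have $\log(2/a_{B+1})\le4\delta K+O_\kappa(1)$. By (ii), the number of level-$0$ times required is at most
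$$4\kappa\log(2/a_{B+1})\le16K/\kappa+O_\kappa(1).$$
By (10), this many are available.

Now use all the remaining times, each of which is less than $8\pi$. The orbit stays in $[-a_{B+1},a_{B+1}]$, so each step multiplies $x$ by $\cos(\sqrt{2m}\,\eta)\ge e^{-C/\kappa}$. For large $K$, the final point $x_*$ therefore satisfies $|x_*|\ge e^{-CK/\kappa}$, after enlarging $C$.

*Restoring the velocities.* Run Algorithm 1 from the point $r$ with the potential $r^2f(\cdot/r)$. Then $x_k/r$ is the chain for $f$ with velocities $\xi_k/r$. Hence $x_K/r\to x_*$ almost surely as $r\to\infty$. The target is centered and has variance at most $\kappa$. By Fatou's lemma,
$$\liminf_{r\to\infty}\frac{W_2(\rho_K,\pi)}{W_2(\rho_0,\pi)}\ge|x_*|.$$
Take $r$ large and enlarge $C$ once more. ∎

## 5 Discussion and outlook

Random integration times are not needed to accelerate ideal HMC, and the Chebyshev times accelerate it for all smooth strongly log-concave targets when suitably ordered. Our constants are large and unoptimized, and the results concern the exact flow. We do not claim a bound on the gradient complexity of a discretization.

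Two questions remain. First, the optimal number of iterations of a deterministic schedule, at constant accuracy, lies between $c\log\kappa/\log\log\kappa$ and $Ce^{4\sqrt{\log\kappa}}$. We do not know whether it is polylogarithmic. Second, we do not know whether $\mathcal E(\rho_0)$ in Theorem 1(a) can be replaced by $W_2(\rho_0,\pi)$ for every initial law. This is possible for point masses, and for the schedule of Theorem 2(b).

## A Proofs of lemmas in Section 2

### A.1 Proof of Lemma 1

The argument combines velocity moments with optimal transport, in the spirit of Lu (2026) and Mitra et al. (2026).

**Regularity.** Let $g=d\rho/d\pi$. The Hamiltonian flow is reversible and preserves $\pi\otimes\gamma$. Started from $\rho\otimes\gamma$, its law at time $t$ therefore has density $h_t(x,v)=g(X_t(x,-v))$ with respect to $\pi\otimes\gamma$.

The flow is $C^1$, with Jacobian bounded on bounded time intervals. So, locally uniformly in $t$, the function $h$ is $C^1$ and bounded above and away from zero, $\nabla_xh$ is bounded, and $\partial_th=O(1+|x|+|v|)$. Integrating in $v$ shows that $\mu_t$ is regular and that $D_\rho$ is continuous.

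Let $u_t(x)$ and $\Sigma_t(x)$ be the conditional mean and covariance of the velocity, given the position $x$. They are $C^1$ and bounded, with bounded $x$-derivatives and with $t$-derivatives of size $O(1+|x|)$. Also, $\Sigma_t$ is uniformly positive definite.

Identify $\mu_t$ with its Lebesgue density. The first two velocity moments of the Liouville equation give
$$\partial_t\mu+\nabla\cdot(\mu u)=0,\qquad a:=\partial_tu+(u\cdot\nabla)u=-\nabla f-\mu^{-1}\nabla\cdot(\mu\Sigma).$$
The field $a$ is continuous and $O(1+|x|)$.

**Part (a).** The flow conserves the joint KL divergence. By the chain rule, $D_\rho(t)$ is thus the $\mu_t$-average of the KL divergence of the conditional velocity law from $\gamma$. Gaussians maximize entropy for a given covariance, so
$$2D_\rho(t)\ge\int\big(|u_t|^2+\operatorname{tr}\Sigma_t-d-\log\det\Sigma_t\big)d\mu_t\ge\int|u_t|^2d\mu_t.\tag{12}$$
Since $u$ is bounded and Lipschitz in $x$, its flow $Z_{t,s}$ transports $\mu_t$ to $\mu_s$. Part (a) follows from (12) and Minkowski's inequality.

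**Part (b).** Fix $t$. We use the theorems of Brenier and McCann (Villani, 2003, Theorems 2.12 and 4.8). For absolutely continuous laws with finite second moments, the optimal map from $\mu_t$ to $\nu$ is the gradient of a convex function $\varphi$, and
$$\mu_t(x)=\nu(\nabla\varphi(x))\det\nabla^2\varphi(x)\quad\mu_t\text{-a.e.}\tag{13}$$
Here $\nabla^2\varphi$ is the absolutely continuous part of the distributional Hessian, whose singular part is positive semidefinite. The function $\varphi$ is finite everywhere because $\mu_t>0$. Both laws have finite entropy, so $\log\det\nabla^2\varphi\in L^1(\mu_t)$.

Define $\bar w(s):=\frac12\int|Z_{t,s}-\nabla\varphi|^2d\mu_t$. Then $\bar w\ge w$, with equality at $s=t$. So it suffices to bound $\bar w''(t)$. By dominated convergence,
$$\bar w''(t)=\int\big(|u_t|^2+\langle x-\nabla\varphi,a_t\rangle\big)d\mu_t.$$

For the first term of $a_t$, convexity gives $-\langle x-\nabla\varphi,\nabla f(x)\rangle\le f(\nabla\varphi)-f(x)$.

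For the second, let $\chi_r=\chi(\cdot/r)$, where $0\le\chi\le1$ is a smooth cutoff equal to $1$ near the origin. Integrating by parts and discarding the singular part of the Hessian gives
$$\begin{aligned}-\int\langle x-\nabla\varphi,\nabla\cdot(\chi_r\mu_t\Sigma_t)\rangle dx&\le\int\chi_r\operatorname{tr}(\Sigma_t-\Sigma_t\nabla^2\varphi)\,d\mu_t\\&\le\int\chi_r\big(\operatorname{tr}\Sigma_t-d-\log\det\Sigma_t-\log\det\nabla^2\varphi\big)d\mu_t.\end{aligned}$$
The last step applies $\operatorname{tr}H\ge d+\log\det H$ to $H=\Sigma_t^{1/2}\nabla^2\varphi\,\Sigma_t^{1/2}$. Let $r\to\infty$. The term containing $\nabla\chi_r$ is $O(1/r)$, and the other terms converge by dominated convergence.

By (13),
$$\int\big(f(\nabla\varphi)-f-\log\det\nabla^2\varphi\big)d\mu_t=F(\nu)-F(\mu_t).$$
Combining these estimates with (12),
$$\bar w''(t)\le2D_\rho(t)+F(\nu)-F(\mu_t)=3D_\rho(t)+F(\nu)-F(\rho).\qquad∎$$

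### A.2 Proof of Lemma 2

Let $\omega:=\sqrt{L/2}$ and $\theta:=\omega\eta<1.14$. In this range, $\tan\theta\le2\theta$ and $\sin\theta\ge\frac34\theta$.

For scalars $a,b$, the matrix $Y(t)=a\,\partial_xX_t+b\,\partial_vX_t$ solves $\ddot Y=-\nabla^2f(X_t)Y$. With $y(t):=a\cos\omega t+\frac b\omega\sin\omega t$, Duhamel's formula reads
$$Y(t)=y(t)I_d+\int_0^t\frac{\sin\omega(t-s)}\omega\big(\omega^2I_d-\nabla^2f(X_s)\big)Y(s)\,ds.$$
The kernel is nonnegative, and $\|\omega^2I_d-\nabla^2f\|\le\omega^2$. We also have the identity
$$a+bt=y(t)+\int_0^t\omega\sin\omega(t-s)\,(a+bs)\,ds.$$
If $y\ge0$ on $[0,\eta]$, comparison for Volterra inequalities therefore gives
$$\|Y(t)\|\le a+bt,\qquad\|Y(t)-y(t)I_d\|\le a+bt-y(t).$$

The condition $y\ge0$ holds for $(a,b)=(1,0)$, $(1,-\frac1{2\eta})$ and $(0,1)$. The first two choices give the Jacobian bounds. The $W_2$ bound follows by using the same velocity in two chains. The third choice gives $\|J_v\|\le\eta$ and
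$$\langle z,J_vz\rangle\ge\Big(\frac{2\sin\theta}\omega-\eta\Big)|z|^2\ge\frac\eta2|z|^2.$$
So $v\mapsto X_\eta(x,v)$ is a strongly monotone $C^1$ diffeomorphism, with singular values in $[\eta/2,\eta]$.

Given $x,x',v$, define $v'$ by $X_\eta(x',v')=X_\eta(x,v)$. Then $|v'-v|\le\frac2\eta|x-x'|$. By change of variables,
$$\mathrm{KL}(\delta_xP_\eta\,\|\,\delta_{x'}P_\eta)\le d\log2+\tfrac12\mathbb E_{v\sim\gamma}\big(|v'|^2-|v|^2\big)\le2d+\frac4{\eta^2}|x-x'|^2.$$
Integrate over an optimal coupling of $\rho$ and $\pi$, and use the joint convexity of KL divergence. ∎

## B Proofs of lemmas in Section 3

### B.1 Proof of Lemma 3

Let $(\mu_t)$ be the curve of position laws traced by the successive steps, and let $E:=\sup_t\{F(\rho)-F(\mu_t)\}$. Each step starts at a law with $F\le F(\rho)$. So Lemma 1(a) gives $W_2^2(\rho,\mu_t)\le2s^2E$. Taking $\nu=\mu_t$ in the definition of $G_\rho(2s)$, we get $E\le G_\rho(2s)+E/4$. Hence $E\le\frac43G_\rho(2s)$, which proves the first claim.

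For any $\nu$, we have $W_2^2(\rho,\nu)\le4W_2^2(\rho',\nu)+\frac43W_2^2(\rho,\rho')$. Therefore
$$F(\rho')-F(\nu)-\frac{W_2^2(\rho',\nu)}{2s^2}\le F(\rho)-F(\nu)-\frac{W_2^2(\rho,\nu)}{8s^2}+\frac E3\le\frac{13}9G_\rho(2s).\qquad∎$$

### B.2 Proof of Lemma 4

Fix $\nu$ with $F(\nu)<\infty$. Let $w(t):=\frac12W_2^2(\rho P_t,\nu)$ and
$$b:=F(\rho)-F(\nu)-4G_\rho(2\eta).$$
By Lemma 3, $3D_\rho(t)\le4G_\rho(2\eta)$ for $t\le\eta$. By Lemma 1(b), the continuous function $w(t)+bt^2/2$ has nonpositive upper second symmetric derivative on $(0,\eta)$. It is therefore concave on $[0,\eta]$.

Its right derivative at $0$ vanishes, by Lemma 1(a) and $D_\rho(0)=0$. So it is nonincreasing, and
$$W_2^2(\rho',\nu)\le W_2^2(\rho,\nu)-b\eta^2,\qquad w'(\eta-)\le-b\eta.$$
With $\nu=\pi$, the first inequality is (6).

Suppose $b>0$. Then $W_2(\rho',\nu)\le W_2(\rho,\nu)$. Also, Lemma 1(a) gives
$$b\eta\le-w'(\eta-)\le W_2(\rho',\nu)\sqrt{2D_\rho(\eta)}.$$
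By Young's inequality,
$$b\le\frac{\min\{W_2^2(\rho,\nu),W_2^2(\rho',\nu)\}}{2S^2}+\frac{S^2}{\eta^2}D_\rho(\eta).$$
This also holds when $b\le0$. Rearrange, use $F(\rho')\le F(\rho)$, and take the supremum over $\nu$ to obtain (5). ∎

### B.3 Proof of Lemma 5

We compare one HMC step with the Langevin diffusion by semigroup interpolation (see Bakry et al., 2014, for this general method). Write $P=P_\eta$. For a regular law $\mu=g\pi$, let $\mathrm{FI}(\mu):=\int|\nabla g|^2/g\,d\pi$ be its relative Fisher information.

**Step 1: Fisher information after one step.** Split $J_x=(J_x-\frac1{2\eta}J_v)+\frac1{2\eta}J_v$. Gaussian integration by parts in the second term gives
$$\nabla Pg(x)=\mathbb E\Big[\big(J_x-\tfrac1{2\eta}J_v\big)^{\!\top}\nabla g(X_\eta)\Big]+\frac1{2\eta}\mathbb E\big[\xi\,g(X_\eta(x,\xi))\big].$$
The last expectation equals $-Pg(x)\,u_\eta(x)$, where $u_\eta$ is the conditional mean velocity of Appendix A.1 for the initial law $\mu$. By Lemma 2,
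$$|\nabla Pg|\le\tfrac12P|\nabla g|+\tfrac1{2\eta}|u_\eta|\,Pg.$$
Divide by $\sqrt{Pg}$ and take norms in $L^2(\pi)$. Using $(P|\nabla g|)^2\le Pg\cdot P(|\nabla g|^2/g)$ and (12), we find
$$\sqrt{\mathrm{FI}(\mu P)}\le\tfrac12\sqrt{\mathrm{FI}(\mu)}+\tfrac1{2\eta}\sqrt{2D_\mu(\eta)}.\tag{14}$$

**Step 2: HMC dissipation along the Langevin diffusion.** Let $\zeta_t=g_t\pi$ be the law of $dY_t=-\nabla f(Y_t)dt+\sqrt2\,dB_t$ with $Y_0\sim\rho$. Each $\zeta_t$ is regular, because the diffusion is reversible and its stochastic flow is $C^1$ and nonexpansive.

The curve $g_t$ is continuous in $L^2(\pi)$ for $t\ge0$ and continuously differentiable for $t>0$. For bounded Lipschitz $\psi$, it satisfies $\int\psi\,\partial_tg_t\,d\pi=-\int\langle\nabla\psi,\nabla g_t\rangle d\pi$.

Put $I(t):=\mathrm{FI}(\zeta_t)$ and $\mathcal D(t):=D_{\zeta_t}(\eta)$. Then $\frac d{dt}F(\zeta_t)=-I(t)$. Since $P$ is self-adjoint,
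$$\mathcal D'(t)=-I(t)+\int\langle\nabla P(\log Pg_t),\nabla g_t\rangle\,d\pi.$$
The bound $\|J_x\|\le1$ gives $|\nabla P\psi|^2\le P|\nabla\psi|^2$. By Cauchy–Schwarz, the integral is thus at most $\sqrt{\mathrm{FI}(\zeta_tP)\,I(t)}$. Now (14) gives
$$\mathcal D'\le-\frac I2+\frac{\sqrt{2\mathcal DI}}{2\eta}\le-\frac I4+\frac{\mathcal D}{2\eta^2}.$$
Multiply by $e^{-t/(2\eta^2)}$, integrate over $[0,4\eta^2]$, and use $\mathcal D\ge0$. This yields
$$F(\rho)-F(\zeta_{4\eta^2})=\int_0^{4\eta^2}I(t)\,dt\le4e^2D_\rho(\eta).$$

**Step 3: Comparison with the proximal gap.** For a log-concave target, $\zeta_t$ is the Wasserstein gradient flow of the displacement convex functional $F$. It satisfies
$$F(\zeta_t)\le F(\nu)+\frac{W_2^2(\rho,\nu)}{2t}\quad\text{for all }\nu\text{ and all }t>0$$
(Ambrosio et al., 2008, Theorem 4.0.4 and Section 11.2). Taking $t=4\eta^2$ gives
$$G_\rho(2\eta)\le F(\rho)-F(\zeta_{4\eta^2})\le4e^2D_\rho(\eta)\le30D_\rho(\eta).\qquad∎$$

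## C Total integration time and lower bounds

Let $\kappa\ge4$ and $0<\epsilon\le\frac12$.

**The Chebyshev schedule.** The roots satisfy $r_k=\Theta(m+Lk^2/K^2)$. For $K\ge\sqrt\kappa$, summing gives $\sum_k\eta_k=\Theta(K\log\kappa/\sqrt L)$, which is the entry in the table. Appendix D of Wang & Wibisono (2023) reports this quantity without the logarithm. However, the paired sums $r_k^{-1/2}+r_{K+1-k}^{-1/2}$ used there are smallest, rather than largest, at the middle index.

**Lower bound on total time.** Suppose a deterministic schedule guarantees $W_2(\rho_K,\pi)\le\epsilon\,\mathcal E(\rho_0)$. Apply it to $f(x)=\omega^2x^2/2$, starting from a point $x_0$. The output has mean $x_0\prod_k\cos\omega\eta_k$. Letting $x_0\to\infty$ gives
$$\prod_k|\cos\omega\eta_k|\le\epsilon\quad\text{for all }\omega\in[\sqrt m,\sqrt L].\tag{15}$$
The function $-\log|\cos|$ is periodic, locally integrable, and quadratic near zero. So for $a>0$,
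$$\int_1^2-\log|\cos ay|\,dy\le C\min\{a^2,1\}\le Ca.$$
Take logarithms in (15) and average over $\omega\in[\sqrt m,2\sqrt m]$. This gives $\sum_k\eta_k\ge c\,m^{-1/2}\log\frac1\epsilon$, which matches Theorem 2 for fixed $M$.

**Lower bound on iterations.** By Dirichlet's simultaneous approximation theorem, there is an integer $1\le q\le(4K)^K$ such that every $q\sqrt m\,\eta_k/\pi$ is within $1/(4K)$ of an integer. At $\omega=q\sqrt m$, the product in (15) is at least $1-\pi^2/(32K)>\frac12$. So (15) forces $(4K)^K>\sqrt\kappa$, that is, $K=\Omega(\log\kappa/\log\log\kappa)$.
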